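# Can Shared Weights Match ℓ₁? A Square-Root Law for Learned Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolding iterative hard thresholding (IHT) yields a network whose shared layer weights can be trained, and suitable weights are known to rescue IHT on some dictionaries where it would otherwise fail. We ask whether the best shared weights always do as well as $\ell_1$ minimization. They do not, and we determine the worst-case loss. If $\ell_1$ minimization is stable up to sparsity of order $K$, then some shared-weight network is stable up to order $\sqrt K$. On suitable sparse random dictionaries no choice of weights and column scaling goes further, however large the weights and however slow the convergence. One such dictionary with $n$ rows lets $\ell_1$ minimization reach sparsity of order $n/\log^2 n$, while every shared-weight network stops at order $\sqrt n$. The same ceiling applies to optimally preconditioned restricted isometries and, up to logarithms, to linear convergence on exactly sparse signals.

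## 1 Introduction

Consider the problem
$$\min_x \|x\|_0\quad\text{s.t. } y=\Phi x, \tag{1}$$
where $\Phi\in\mathbb R^{n\times m}$, $m>n$, and $y=\Phi x^*$ for a sparse or nearly sparse $x^*$. Two standard surrogates are $\ell_1$ minimization and IHT. Following Gregor and LeCun (2010), the iterations of IHT can be treated as network layers with trainable weights.

Xin et al. (2016) showed that this can enlarge the set of solvable problems, even when all layers share their weights. The network can imitate IHT on $W\Phi D$ for any matrix $W$ and any invertible diagonal $D$. The restricted isometry (RIP) constant $\delta_k[\Phi]$ in the usual guarantee is therefore replaced by
$$\delta_k^*[\Phi]=\inf_{W,D}\delta_k[W\Phi D]. \tag{2}$$
Their layers also admit asymmetric weights that do not come from any pair $W,D$.

Once the weights are optimized, performance on noiseless measurements depends only on the null space of $\Phi$. The same is true of $\ell_1$ minimization, so the two can be compared directly. **If $\ell_1$ minimization works on a dictionary, how much of its sparsity range can the best shared weights attain?**

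Existing results do not settle this. The hard instances for IHT of Axiotis and Sviridenko (2022) and Kelner et al. (2022) are repaired by rescaling columns or rows. Matrices that support robust $\ell_1$ recovery without the RIP are known (Cahill and Mixon, 2014; Dirksen et al., 2015), as are lower bounds on the column sparsity of RIP matrices (Chandar, 2010; Nelson and Nguyen, 2013). These concern the matrix as given. Kelner et al. (2021) prove lower bounds against all preconditioners, but for the Lasso under a change of basis.

The closest result we know is due to Cahill et al. (2016). They construct a matrix with the null space property that no left multiplication turns into a good restricted isometry. Its null space contains a vector with a fixed fraction of its $\ell_1$ mass on one coordinate, so $\ell_1$ minimization itself lacks the Euclidean stability considered here. Their theorem also does not address column scaling, asymmetric weights, or the iterates of an algorithm.

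### 1.1 Paper Overview

Section 2 defines the two sparsity ranges to be compared. Section 3 gives a guarantee valid for every dictionary, and Section 4 proves that it cannot be improved. Section 5 treats exactly sparse signals, and Section 6 states what remains open. The proofs are in the Appendix.

### 1.2 Summary of Contributions

- We show that the worst-case stable range of shared-weight IHT is the square root of the $\ell_1$ range, up to constants. The achievability half follows from known ideas. The new half is an impossibility result for the iterates themselves, with arbitrary weights and no assumed convergence rate.
- We exhibit this gap on a standard ensemble. For random sign matrices with about $s$ nonzeros per column, the $\ell_1$ range is roughly $s^2$ and the shared-weight range is $O(s)$.
- On the same ensemble we prove $\delta^*_k[\Phi]\ge 1-20s/k$. We also give dictionaries on which $\ell_1$ minimization is exact up to order $n/\log n$, while every preconditioned IHT of order at least $C\log^4 n$ has a non-attracting true solution or an attracting false one.

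## 2 From Unfolded IHT to a Sparsity Range

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Shared-Weight Networks

Let $H_k$ keep $k$ entries of largest magnitude and zero the rest, with a fixed rule for ties. A *shared-weight network of order $k$* is the recursion
$$x^{(0)}=0,\qquad x^{(t+1)}=H_k\big[\Psi x^{(t)}+\Gamma y\big], \tag{3}$$
where $\Psi\in\mathbb R^{m\times m}$ and $\Gamma\in\mathbb R^{m\times n}$ are arbitrary. We measure the distance from sparsity by
$$\tau_k(x)=\|x-H_k[x]\|_2+k^{-1/2}\|x-H_k[x]\|_1 .$$
For ordinary IHT with $\delta_{3k}[\Phi]<1/\sqrt{32}$, Blumensath and Davies (2009) proved
$$\|x^{(t)}-x^*\|_2\le 2^{-t}\|x^*\|_2+6\tau_k(x^*). \tag{4}$$
We ask of a learned network only the limiting form of this bound.

**Definition (Stable range).** A network of order $k$ is *$A$-stable* on $\Phi$ if, for every $x^*$ and $y=\Phi x^*$,
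$$\limsup_{t\to\infty}\|x^{(t)}-x^*\|_2\le A\,\tau_k(x^*). \tag{5}$$
The *stable range* $k_A^*[\Phi]$ is the largest order of an $A$-stable network on $\Phi D$, over all invertible diagonal $D$.

As in Xin et al. (2016), errors on $\Phi D$ are measured in the rescaled coordinates.

### 2.2 The ℓ₁ Benchmark

The corresponding quantity for $\ell_1$ minimization is
$$K[\Phi]=\min_{0\ne v\in\ker\Phi}\frac{\|v\|_1^2}{\|v\|_2^2}$$
(Kashin and Temlyakov, 2007). To recall why, let $k\le K[\Phi]/16$, let $\hat x$ minimize $\|x\|_1$ subject to $\Phi x=y$, and put $v=\hat x-x^*$ and $\sigma=\|x^*-H_k[x^*]\|_1$. Minimality gives $\|v\|_1\le2\sqrt k\|v\|_2+2\sigma\le\frac12\|v\|_1+2\sigma$. Hence
$$\|\hat x-x^*\|_2\le\sigma/\sqrt k\le\tau_k(x^*).$$
Conversely, if any decoder has error at most $A\sigma/\sqrt k$ for all $x^*$, then applying it to null vectors gives $K[\Phi]\ge k/A^2$.

## 3 Analysis for Arbitrary Dictionaries

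Shared weights can always attain the square root of the benchmark.

**Proposition 1.** *If $k\le\sqrt{K[\Phi]}/8$, there is a matrix $\Gamma$, computable by linear programming, such that (3) with $\Psi=I-\Gamma\Phi$ satisfies*
$$\|x^{(t)}-x^*\|_2\le2^{-t}\|x^*\|_2+5\tau_k(x^*)\quad\text{for all }x^*\text{ and }t.$$

The weights are the contrast matrices of Juditsky and Nemirovski (2011), who also derive a square-root guarantee from the RIP. Related weights appear in Schnass and Vandergheynst (2008), Chen et al. (2018) and Liu et al. (2019). On a Gaussian dictionary the square root is only a weakness of this coherence-type analysis, since (4) holds up to order $K[\Phi]$.

Asymmetric weights, as in the oblique pursuits of Lee et al. (2013), matter here. The next result shows that Proposition 1 cannot be obtained through (2).

**Proposition 2.** *For every $n$ and $\epsilon\in(0,1]$ there is an orthogonal $Q$ such that $\Phi=[I+\epsilon Q,\ I-\epsilon Q]$ satisfies*
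$$K[\Phi]\ge c\epsilon^2n\qquad\text{and}\qquad\delta_2^*[\Phi]\ge\frac{1-\epsilon^2}{1+\epsilon^2}.$$

Up to column normalization, this is the clustered dictionary model of Xin et al. (2016) with clusters of size two. Taking $\epsilon=n^{-1/4}$ makes $\delta_2^*$ tend to one, while shared weights still succeed up to order $n^{1/4}$. A lower bound on $\delta_k^*$ therefore cannot answer our question, and we must study the iterates directly.

## 4 Analysis for Sparse Random Dictionaries

**Definition (Sparse sign dictionary).** Let $m=n^5$, and let $s$ be an integer with $C_0\log n\le s\le\sqrt n$, where $C_0$ is a large absolute constant. The entries of $\Phi$ are independent. Each equals $+1$ or $-1$ with probability $s/(2n)$ apiece, and equals $0$ otherwise.

For large $n$, Propositions 3, 4, 6 and 7 hold simultaneously for this dictionary with probability at least $0.9$. The weights may depend on the realized $\Phi$. Normalizing the columns changes $K[\Phi]$ by at most a factor of four and does not change $k_A^*[\Phi]$.

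**Proposition 3.** *The sparse sign dictionary satisfies $K[\Phi]\ge cs^2/\log^2n$. If $s\le n^{1/5}$, then $K[\Phi]\ge(s/281)^2$. For every admissible $s$, $\ell_1$ minimization exactly recovers all vectors with at most $cn/\log n$ nonzeros.*

The last assertion is of a kind known for expanders and sparse Bernoulli matrices (Berinde et al., 2008; Abdalla, 2021). Our comparison rests on the quadratic growth of $K[\Phi]$ in $s$. The main result shows that shared weights achieve only linear growth.

**Proposition 4.** *For the sparse sign dictionary and every $A\ge0$,*
$$k_A^*[\Phi]\le114\,(2A+1)^2s .$$
*This remains true if (5) is required only for $2k$-sparse signals.*

**Corollary 5 (Square-root law).** *For every $A\ge5$ and all sufficiently large $K$,*
$$\big\lfloor\sqrt K/8\big\rfloor\ \le\ \min_{\Phi:\ K[\Phi]\ge K}k_A^*[\Phi]\ \le\ CA^2\sqrt K .$$
*Moreover, for all large $n$ there is a dictionary with $n$ rows such that $K[\Phi]\ge cn/\log^2n$ and $k_A^*[\Phi]\le CA^2\sqrt n$.*

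Several remarks help to interpret these results.

- For $\ell_1$ minimization, the last dictionary is within one logarithmic factor of a Gaussian dictionary of the same size. At a sparsity of order $n/\log^2n$, $\ell_1$ minimization has stability constant $1$, whereas every shared-weight network needs $A\ge cn^{1/4}/\log n$.
- The obstruction comes from overloaded measurements. Each column touches only about $s$ measurements, so a filter that detects it must put weight of order $1/s$ on one of them. Many filters must then rely on the same measurement, and a small signal spread over many columns can excite them all together. The heavy-row idea comes from Chandar's RIP bound. The work here is to make it survive arbitrary weights, column scalings and feedback.
- The proof uses little about $H_k$. It applies to any rule that passes at most $k$ preactivations unchanged and zeros the rest, choosing them from the layer index and the preactivations seen so far. Gates of this type do not raise the ceiling.
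- Layer-dependent step sizes do not raise it either. For $x^{(t+1)}=H_k[x^{(t)}+\mu_t\Gamma(y-\Phi x^{(t)})]$ with $\mu_t>0$ and $\sum_t\mu_t=\infty$, the proof applies after its time average is weighted by $\mu_t$.

## 5 Exactly Sparse Signals

Proposition 4 concerns the second term of (4). The first term alone imposes nearly the same ceiling, even if the network keeps more than $k$ entries.

**Proposition 6.** *Let $\Phi$ be the sparse sign dictionary and let $2\le k\le\kappa$. Suppose a network of order $\kappa$ on some $\Phi D$ satisfies*
$$\|x^{(t)}-x^*\|_2\le B\rho^t\|x^*\|_2$$
*for all $t$ and all $k$-sparse $x^*$, where $0<\rho<1$.*

*(a) If $B=1$, then $k\le20s/(1-\rho)$.*

*(b) If $\kappa\le\omega k$ for an integer $\omega$, then $k\le C(B,\rho,\omega)\,s\log^2n$.*

*In addition, $\delta^*_k[\Phi]\ge1-20s/k$ for every $k$.*

For the preconditioned networks underlying (2), we can also locate a defect that does not involve rates. Call a fixed point *attracting* if it is locally asymptotically stable.

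**Proposition 7.** *Let $\Phi$ be the sparse sign dictionary and let $(160s^2)^2<k\le n$. For any $W$ and invertible diagonal $D$, put $\Theta=W\Phi D$ and consider*
$$x\mapsto H_k\big[x+\Theta^\top\Theta(x^*-x)\big].$$
*There is a $k$-sparse $x^*$ for which either $x^*$ is not attracting, or the map has an attracting fixed point with a different support.*

With $s$ of order $\log n$, this happens from order $\log^4n$ onward. By Proposition 3, $\ell_1$ minimization solves (1) on the same dictionary up to order $n/\log n$.

## 6 Conclusions

Optimal shared weights guarantee hard thresholding the square root of the stable range of $\ell_1$ minimization, and in general no more. The loss lies in the architecture, so no training procedure can remove it.

The results have limits. Proposition 4 requires the network to keep only $k$ entries, and Proposition 6 requires a convergence rate. Proposition 7 does not assert that the false fixed point is reached from zero. We have thus not excluded a network that recovers exactly sparse signals beyond the ceiling, from zero, without stability and without a dimension-free rate. We have also not optimized the constants or the size $m=n^5$.

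## Appendix

Write $\|w\|_{(k)}=\|H_k[w]\|_2$. This is a norm, and every entry of $w$ outside its $k$ largest has magnitude at most $\|w\|_{(k)}/\sqrt k$.

If a seminorm $N$ satisfies $N(z)\le b\|z\|_2$ for all $k$-sparse $z$, then sorting the entries into blocks of size $k$ gives
$$N(z)\le b\big(\|z\|_2+\|z\|_1/\sqrt k\big)\quad\text{for all }z. \tag{6}$$

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $L$ and with total variance $V$, exceeds $\sqrt{2Vu}+Lu$ with probability at most $e^{-u}$.

### A.1 Proof of Proposition 1

Put $\alpha=K[\Phi]^{-1/2}\le1/(8k)$. On $\ker\Phi$ we have $|v_j|\le\alpha\|v\|_1$. By Hahn–Banach, there is $f_j$ with $\|f_j\|_\infty\le\alpha$ and $e_j-f_j\perp\ker\Phi$. Hence a minimizer $\gamma_j$ of $\|e_j-\Phi^\top\gamma\|_\infty$ achieves a value at most $\alpha$. Take these minimizers as the rows of $\Gamma$. Every entry of $E=I-\Gamma\Phi$ then has magnitude at most $\alpha$.

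Let $h=H_k[x^*]$ and $z=x^*-h$. The preactivation is $q=h+z+E(x^{(t)}-h)-Ez$. Let $T$ be the union of the supports of $h$ and $x^{(t+1)}$, so that $|T|\le2k$. Since $\|x^{(t+1)}-q_T\|_2\le\|h-q_T\|_2$,
$$\begin{aligned}\|x^{(t+1)}-h\|_2\le2\|(q-h)_T\|_2&\le4k\alpha\|x^{(t)}-h\|_2+2\|z\|_2+2\alpha\sqrt{2k}\,\|z\|_1\\&\le\tfrac12\|x^{(t)}-h\|_2+2\tau_k(x^*).\end{aligned}$$
Iterating this bound and adding $\|z\|_2$ proves the claim. ∎

### A.2 Proof of Proposition 2

By Kashin's theorem (Kashin, 1977), there is an orthogonal $Q$ with $\|q\|_1+\|Qq\|_1\ge c\sqrt n\|q\|_2$ for all $q$. For a null vector $v=(v^+,v^-)$, put $q=v^+-v^-$. Then $v^++v^-=-\epsilon Qq$, so
$$\|v\|_2\le\|q\|_2,\qquad\|v\|_1\ge\tfrac12\big(\|q\|_1+\epsilon\|Qq\|_1\big).$$
This gives the bound on $K[\Phi]$.

Now let $\delta=\delta_2[W\Phi D]$. The vectors $x_j^\pm=D^{-1}(e_j\pm e_{n+j})$ have equal norms. Their images under $W\Phi D$ are $2We_j$ and $2\epsilon WQe_j$. With $\Sigma=\sum_j\|x_j^+\|_2^2$, summing the RIP inequalities over $j$ gives
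$$(1-\delta)\Sigma\le4\epsilon^2\|W\|_F^2\le\epsilon^2(1+\delta)\Sigma .$$
Rearranging proves the bound on $\delta_2^*$. ∎

### A.3 Properties of the Sparse Sign Dictionary

**Lemma 8.** *With probability $1-o(1)$, the following hold.*

*(P1) Every column $\phi_j$ has between $s/2$ and $2s$ nonzeros.*

*(P2) For every set $J$ of $n^3$ columns and every $a\le n$, there is $u_a$ vanishing on $J$ with $\Phi u_a=e_a$, $\|u_a\|_1\le4$ and $\|u_a\|_2\le n^{-1/2}$.*

*(P3) For every set $J_0$ of $n$ columns and every $\gamma\in\mathbb R^n$,*
$$\sum_{j\in J_0}\langle\gamma,\phi_j\rangle^2\le56\,sn\log n\,\|\gamma\|_\infty^2 .$$

*Proof.* By Chernoff's bound, (P1) fails with probability at most $2me^{-s/8}=o(1)$.

By Hoeffding's inequality, all entries of $\Phi\Phi^\top-sn^4I$ have magnitude at most $sn^3/4$, except with probability at most $2n^2e^{-s^2n/32}$. On this event, that matrix has $\ell_1\to\ell_1$ norm at most $sn^4/4$, and each row of $\Phi$ has at most $2sn^4$ nonzeros.

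By (P1), deleting the columns in $J$ changes $\Phi\Phi^\top$ by at most $2sn^3\le sn^4/4$ in the same norm. So $G=\Phi_{J^c}\Phi_{J^c}^\top$ is invertible and $\|G^{-1}e_a\|_1\le2/(sn^4)$. The vector $u_a=\Phi_{J^c}^\top G^{-1}e_a$, extended by zero, has $\|u_a\|_1\le4$ and $\|u_a\|_2\le\sqrt{8/(sn^4)}$. This proves (P2).

For (P3), condition on the positions of the nonzeros, assuming (P1). For $\gamma\in\{\pm1\}^n$, the variables $X_j=\langle\gamma,\phi_j\rangle$ are independent sums of at most $2s$ random signs. Thus $\mathbb E\exp(X_j^2/(8s))\le\sqrt2$. For fixed $J_0$ and $\gamma$, the claimed bound fails with probability at most $2^{n/2}n^{-7n}$. There are at most $2^nn^{5n}$ such pairs. A union bound and convexity in $\gamma$ finish the proof. ∎

### A.4 Proof of Proposition 3

Put $p=s/n$ and $q_r=\sqrt{1+3pr}$. Let $r_0=\lfloor c_0n/\log n\rfloor$ for a small absolute constant $c_0$.

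*Step 1: a lower bound on sparse vectors.* We use symmetrization and contraction, in the spirit of Lecué and Mendelson (2017). With $\varepsilon$ a vector of independent random signs,
$$\mathbb E\sup_{\|x\|_1\le1}\big(\mathbb E\|\Phi x\|_1-\|\Phi x\|_1\big)\le2\,\mathbb E\|\Phi^\top\varepsilon\|_\infty\le C\sqrt{s\log n}.$$
The last step is Bernstein's inequality. The supremum is nonnegative, so by Markov's inequality it is at most $C\sqrt{s\log n}$ with probability at least $0.95$.

A sum $X$ of $r$ entries of $\Phi$ has $\mathbb EX^2=pr$ and $\mathbb EX^4\le pr\,q_r^2$. Hölder's inequality gives $\mathbb E|X|\ge pr/q_r$. The function $x\mapsto\mathbb E\|\Phi x\|_1$ is convex and invariant under permutations and sign changes. Averaging over permutations of the support therefore gives $\mathbb E\|\Phi x\|_1\ge s\|x\|_1/q_r$ for $r$-sparse $x$.

Since $q_r^2/s=1/s+3r/n$, taking $C_0$ large and $c_0$ small yields
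$$\|\Phi x\|_1\ge\frac{s}{2q_r}\|x\|_1\quad\text{for all }r\text{-sparse }x\text{ and all }r\le r_0. \tag{7}$$

*Step 2: cross terms.* Fix a set $S$ of size $r$ and condition on $\Phi_S$, assuming that its columns satisfy (P1). Consider the vectors $\lambda=\operatorname{sign}(\Phi_Sx)\in\{0,\pm1\}^n$. They index the faces of an arrangement of at most $n$ hyperplanes in $\mathbb R^r$, so there are at most $\sum_{i\le r}2^i\binom ni\le(2n+1)^r$ of them. Each satisfies
$$\|\lambda\|_0\le\min(n,2sr)\le5sr/q_r^2 .$$

Let $T$ be a set of size $r$ disjoint from $S$, and let $\sigma\in\{\pm1\}^T$. Then $\lambda^\top\Phi_T\sigma$ is a sum of independent centered terms bounded by $1$, with variance at most $5psr^2/q_r^2$. There are at most $n^{12r}$ choices of $(S,\lambda,T,\sigma)$. Apply Bernstein's inequality with $u=13r\log n$. With probability $1-o(1)$, simultaneously for all $r\le r_0$ and all these choices,
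$$\|\Phi_T^\top\lambda\|_1\le r\,\Delta_r,\qquad\Delta_r=C\Big(\frac s{q_r}\sqrt{\frac{r\log n}n}+\log n\Big). \tag{8}$$

If $s\le n^{1/5}$ and $r=s^2$, we may take $\Delta_r=70$ instead. Indeed, the number of nonzero terms in the sum is binomial with mean at most $2sr^2p\le2rn^{-1/5}$. It reaches $70r$ with probability at most $n^{-14r}$, which suffices for the same union bound.

*Step 3: null vectors.* Let $v\in\ker\Phi$, let $S$ index its $r$ largest entries, and let $T_1,T_2,\dots$ index the following blocks of size $r$. Take $\lambda=\operatorname{sign}(\Phi v_S)$. By (7) and (8),
$$\frac s{2q_r}\|v_S\|_1\le\lambda^\top\Phi v_S=-\sum_l\lambda^\top\Phi v_{T_l}\le r\Delta_r\sum_l\|v_{T_l}\|_\infty\le\Delta_r\|v\|_1 .$$
Using $q_r\le1+\sqrt{3pr}$ and $s\ge\log n$, we obtain
$$\|v_S\|_1\le C\Big(\sqrt{\frac{r\log n}n}+\frac{\log n}s\Big)\|v\|_1, \tag{9}$$
where $C$ does not depend on $C_0$. For $r\le cn/\log n$ and $C_0$ large, the coefficient is below $1/2$. This is the null space property, which gives exact recovery.

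The $r$-th largest entry of $v$ has magnitude at most $1/r$ times the right side of (9). The entries beyond position $r_0$ have squared sum at most $\|v\|_1^2/r_0$. Summing squares and using $s^2\le n$ gives $\|v\|_2^2\le Cs^{-2}\log^2n\,\|v\|_1^2$.

Finally, suppose $s\le n^{1/5}$ and take $r=s^2$. Then $q_r\le2$ and $\Delta_r=70$, so
$$\|v\|_2\le\|v_S\|_1+\|v\|_1/s\le281\|v\|_1/s .\qquad∎$$

### A.5 Reductions Common to the Lower Bounds

Fix $\Phi$ satisfying Lemma 8. Fix $D=\operatorname{diag}(d_j)$, and let $J$ index the $n^3$ smallest values of $|d_j|$. Multiplying $D$ by a scalar and $\Gamma$ (or $W$) by its inverse changes nothing. We may therefore assume that $|d_j|\le1$ on $J$ and $|d_j|\ge1$ off $J$.

Put $\tilde\Phi=\Phi D$, $M=\Gamma\tilde\Phi$ and $z_a=D^{-1}u_a$. For $k\le n$, (P1) and (P2) give
$$\|\tilde\phi_j\|_1\le2s\quad(j\in J),\qquad\tilde\Phi z_a=e_a,\qquad\|z_a\|_2+\frac{\|z_a\|_1}{\sqrt k}\le\frac5{\sqrt k}. \tag{10}$$

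The first conclusion of the next lemma is the weight coupling of Xin et al. (2016), derived here from convergence.

**Lemma 9.** *If a network on $\tilde\Phi$ converges to every $k$-sparse $x^*$, where $k\ge2$, then $\Psi=I-M$. Moreover, $M$ has no zero row and $2k\le\operatorname{rank}M\le n$.*

*Proof.* If $x_i^*\ne0$, coordinate $i$ survives thresholding for all large $t$. Passing to the limit gives $x_i^*=((\Psi+M)x^*)_i$. The choices $x^*=e_i$ and $x^*=e_i+e_j$ show that $\Psi+M=I$.

If row $i$ of $M$ were zero, coordinate $i$ would remain zero forever, and $e_i$ would not be recovered. Finally, the iterates depend on $x^*$ only through $Mx^*$. So $\ker M$ contains no nonzero $2k$-sparse vector, which gives the rank bound. ∎

### A.6 Proof of Proposition 4 and Corollary 5

Suppose (5) holds for all $2k$-sparse signals, and put $b=2A+1$. We may assume $k\ge4b^2$, since otherwise the claim is immediate. Lemma 9 then applies. Set $r=\lfloor k/(4b^2)\rfloor$, so that
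$$b\sqrt{r/k}\le\tfrac12,\qquad r\ge k/(8b^2).$$
For an index set $S$, let $V_S\subset\mathbb R^m$ be the span of the rows of $M$ indexed by $S$.

*Step 1: stability constrains every row span.* We claim that
$$\|w\|_{(k)}\le b\|w_S\|_2\qquad\text{whenever }|S|=k\text{ and }w\in V_S. \tag{11}$$

Let $z$ be $k$-sparse and vanish on $S$. Take $x^*=\Lambda\mathbf 1_S+z$ with $\Lambda>b\|z\|_2$. Then $\tau_k(x^*)\le2\|z\|_2$, so $\|x^{(t)}-x^*\|_2<\Lambda$ for all large $t$. From then on the support of $x^{(t)}$ is exactly $S$, and
$$x_S^{(t+1)}-x_S^{(t)}=\big(M(x^*-x^{(t)})\big)_S .$$

The iterates are bounded, so the time average of the left side tends to zero. Let $\bar x$ be a limit point of the time averages of $x^{(t)}$. It is supported on $S$ and satisfies
$$\big(M(x^*-\bar x)\big)_S=0,\qquad\|x^*-\bar x\|_2\le2A\|z\|_2 .$$
Every $w\in V_S$ is thus orthogonal to $x^*-\bar x=z+(x^*-\bar x)_S$. It follows that $|\langle w,z\rangle|\le2A\|w_S\|_2\|z\|_2$. Maximizing over $z$ gives $\|w_{S^c}\|_{(k)}\le2A\|w_S\|_2$, and (11) follows.

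We also need this for slightly smaller sets. Let $k-r\le|U|\le k$ and $w\in V_U$. Enlarge $U$ to size $k$ using indices outside the $k$ largest entries of $w$. Then (11) gives $\|w\|_{(k)}\le b\|w_U\|_2+b\sqrt{r/k}\,\|w\|_{(k)}$, so
$$\|w\|_{(k)}\le2b\|w_U\|_2 . \tag{12}$$

*Step 2: normalized filters.* By Lemma 9 we can choose two disjoint sets of $k-r$ rows of $M$ whose union is linearly independent. Their spans meet only at zero, and no row of $M$ is zero. For one of the two sets, call it $R$, at least $n^3/2$ indices $i\in J$ therefore have their row outside $V_R$. Call these indices *good*.

By (12), the restriction map $V_R\to\mathbb R^R$ is injective. It is bijective because $\dim V_R=|R|$. For each good $i$, we can thus subtract an element of $V_R$ from row $i$ to obtain a nonzero $w^i\in V_{R\cup\{i\}}$ that vanishes on $R$. By (12), its $i$-th entry is nonzero, and after scaling,
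$$|w^i_i|=1,\qquad\|w^i\|_{(k)}\le2b .$$

*Step 3: many filters use one measurement.* Write $w^i=\tilde\Phi^\top g^i$ with $g^i\in\mathbb R^n$. By (10),
$$1=|\langle g^i,\tilde\phi_i\rangle|\le2s\|g^i\|_\infty .$$
By pigeonhole, there are a coordinate $a$ and a set $T$ of at least $n^2/2$ good indices with $|g^i_a|\ge1/(2s)$ for all $i\in T$. Changing the signs of the $w^i$ as necessary, we obtain
$$\langle w^i,z_a\rangle=g^i_a\ge\frac1{2s}\qquad(i\in T). \tag{13}$$

*Step 4: a random sum of these filters.* Draw $i_1,\dots,i_r$ uniformly from $T$ without replacement. Let $I$ be the resulting set, and put $w=\sum_{i\in I}w^i$.

Condition on all draws except $i_l$. The vector $w-w^{i_l}$ is then fixed, while $i_l$ is uniform on $|T|-r+1$ indices. So $i_l$ indexes one of the $k$ largest entries of that vector with probability at most $k/(|T|-r+1)$. Since $r\le k/4$ and $k\le n/2$, these $r$ probabilities sum to less than one. Hence some choice of $I$ satisfies
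$$|w_i|\le1+\frac{\|w-w^i\|_{(k)}}{\sqrt k}\le1+\frac{\|w\|_{(k)}+2b}{\sqrt k}\qquad\text{for all }i\in I .$$

Apply (11) with $S=R\cup I$. Since $w$ vanishes on $R$,
$$\|w\|_{(k)}\le b\sqrt r+\tfrac12\|w\|_{(k)}+b,$$
and so $\|w\|_{(k)}\le4b\sqrt r$. Now combine (13), (6) and (10):
$$\frac r{2s}\le\langle w,z_a\rangle\le\frac{5\|w\|_{(k)}}{\sqrt k}\le20b\sqrt{\frac rk}.$$
Thus $\sqrt{rk}\le40bs$. Since $r\ge k/(8b^2)$, we conclude that $k\le40\sqrt8\,b^2s\le114b^2s$. This proves Proposition 4.

The lower bound in Corollary 5 is Proposition 1. For the upper bound, apply Propositions 3 and 4 with $s=\lceil281\sqrt K\rceil$ and $n=s^5$. For the last assertion, apply them with $s=\lfloor\sqrt n\rfloor$. ∎

### A.7 Proof of Proposition 6

**Lemma 10.** *Let $k\le n$, and suppose $\|Mx\|_{(k)}\le b\|x\|_2$ for all $k$-sparse $x$. Then $|M_{jj}|\le10bs/k$ for some $j$. If $k\ge s$, there is also a nonzero $k$-sparse $x$ with*
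$$\|Mx\|_{(k)}\le Cb\sqrt{s/k}\,\log n\,\|x\|_2 .$$

*Proof.* Put $\beta=5b/\sqrt k$. By (6) and (10), $\|\Gamma e_a\|_{(k)}=\|Mz_a\|_{(k)}\le\beta$ for every $a$. Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ keeps the $k$ largest entries of each column. The columns of $\Gamma'$ have Euclidean norm at most $\beta$, and the entries of $\Gamma''$ have magnitude at most $\beta/\sqrt k$.

The matrix $\Gamma'$ has at most $nk<|J|$ nonzero rows. Choose $j\in J$ indexing a zero row. Then $|M_{jj}|\le2s\beta/\sqrt k=10bs/k$.

For the second claim, fix $J_0\subset J$ of size $n$. Let $u$ be supported on $J_0$, with independent entries equal to $+1$ or $-1$ with probability $k/(4n)$ apiece and zero otherwise. With probability $1-o(1)$, we have $k/4\le\|u\|_0\le k$.

Each entry of $\Gamma''\Phi u$ is a sum of independent centered terms bounded by $2s\beta/\sqrt k\le2\beta\sqrt s$. By (P3), its variance is at most $C\beta^2s\log n$. Bernstein's inequality and a union bound give $\|\Gamma''\Phi u\|_\infty\le C\beta\sqrt s\log n$ with probability $1-o(1)$.

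For $\Gamma'$, let $g\in\mathbb R^m$ be standard Gaussian. Using (P3) again,
$$\mathbb E\|\Gamma'\Phi u\|_2^2=\frac k{2n}\,\mathbb E\sum_{j\in J_0}\langle\Gamma'^\top g,\phi_j\rangle^2\le Cks\log n\ \mathbb E\|\Gamma'^\top g\|_\infty^2\le C\beta^2ks\log^2n .$$
By Markov's inequality, some $u$ with $k/4\le\|u\|_0\le k$ therefore satisfies $\|\Gamma\Phi u\|_{(k)}\le C\beta\sqrt{ks}\log n$. Take $x=D^{-1}u$. Then $Mx=\Gamma\Phi u$ and $\|x\|_2\ge\|u\|_2\ge\sqrt k/2$. ∎

We now prove the proposition. Lemma 9 applies. For $k$-sparse $x^*$, the first layer gives
$$\|Mx^*\|_{(\kappa)}=\|x^{(1)}\|_2\le b\|x^*\|_2,\qquad b=1+B .$$
So Lemma 10 applies as well.

For (a), take $x^*=e_j$. The entry $x_j^{(1)}$ is either $0$ or $M_{jj}$, and it lies within $\rho$ of $1$. Hence $M_{jj}\ge1-\rho$ for every $j$. Lemma 10 with $b=2$ gives $1-\rho\le20s/k$.

For (b), we may assume $k\ge s$. Let $x^*$ be the vector from Lemma 10, scaled to unit norm. Then
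$$\|Mx^*\|_{(\kappa)}\le\eta:=Cb\sqrt{\omega s/k}\,\log n .$$
Splitting $x^{(t)}$ into $\omega$ disjointly supported $k$-sparse pieces gives $\|Mx^{(t)}\|_{(\kappa)}\le b\sqrt\omega\|x^{(t)}\|_2$. Therefore
$$\|x^{(t+1)}\|_2\le(1+b\sqrt\omega)\|x^{(t)}\|_2+\eta .$$
Choose $L=L(B,\rho)$ with $B\rho^L\le1/2$. Then $1/2\le\|x^{(L)}\|_2\le(2+b\sqrt\omega)^L\eta$, which proves (b).

Finally, suppose $\delta=\delta_k[W\Phi D]<1$, which forces $k\le n$. Take $\Gamma=\tilde\Phi^\top W^\top W$. Lemma 10 applies with $b=2$, and every diagonal entry of $M$ is at least $1-\delta$. Hence $1-\delta\le20s/k$. ∎

### A.8 Proof of Proposition 7

Suppose every $k$-sparse $x^*$ is attracting. Near a signal with support $S$ of size $k$, the error evolves by the matrix $I-\Theta_S^\top\Theta_S$. So the eigenvalues of $\Theta_S^\top\Theta_S$ lie in $(0,2)$ for every such $S$. By (6) and (10),
$$\|We_a\|_2=\|\Theta z_a\|_2\le5\sqrt{2/k}.$$
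By (P1), it follows that $\|W\phi_j\|_2\le10s\sqrt{2/k}$ for every $j$.

Fix $S\subset J$ of size $k$ and $i\in S$, and put $g=\Theta_S(\Theta_S^\top\Theta_S)^{-1}e_i$. Since $\langle W^\top g,\tilde\phi_i\rangle=1$, some $a$ satisfies $|\langle g,We_a\rangle|\ge1/(2s)$. Now $e_a=\Phi u_a$, where $u_a$ vanishes on $J$ and $\|u_a\|_1\le4$. So some $j\notin J$ satisfies
$$|\langle g,W\phi_j\rangle|\ge\frac1{8s}>\frac{20s}{\sqrt k}\ge\sqrt2\,\|W\phi_j\|_2 .$$

Let $\theta_j=d_jW\phi_j$ be column $j$ of $\Theta$. Let $h$, supported on $S$, be the vector of least-squares coefficients of $\theta_j$ on $\Theta_S$. Then
$$|h_i|=|\langle g,\theta_j\rangle|>\sqrt2\,\|\theta_j\|_2 .$$
The residual $\xi=\theta_j-\Theta h$ is orthogonal to the columns in $S$ and has norm at most $\|\theta_j\|_2$.

For large $\Lambda$, set
$$x^*=\Lambda\mathbf 1_{S\setminus\{i\}}+e_j,\qquad\bar x=\Lambda\mathbf 1_{S\setminus\{i\}}+h .$$
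The preactivation at $\bar x$ is $\bar x+\Theta^\top\xi$, which equals $\bar x$ on $S$. Every column of $\Theta$ has norm at most $\sqrt2$, so the entries off $S$ have magnitude at most $\sqrt2\|\theta_j\|_2$. This is strictly smaller than every $|\bar x_l|$ with $l\in S$.

Thus $\bar x$ is a fixed point, and thresholding selects $S$ throughout a neighborhood of it. The local dynamics are again given by the contraction $I-\Theta_S^\top\Theta_S$, so $\bar x$ is attracting. Its support omits $j$. ∎
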